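# Distributiveness Is Decomposability: The Broadcast Overhead of Robust Capacity Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** A capacity constraint with known coefficients can be enforced by announcing one price. When the coefficients are uncertain, a link may have to announce much more. We characterize this overhead for every compact uncertainty set of nonnegative coefficients. Consider the number of bits that a link must broadcast for its $n$ users to reach a robustly feasible, $\epsilon$-optimal, weighted proportionally fair allocation. We prove that it is equivalent to the logarithm of the number of bounded separable functions needed in a min–max formula for the dual function of the constraint. The equivalence holds up to factors polynomial in $\log n$ and $1/\epsilon$, in both size and accuracy. In this sense decomposability is necessary for distributiveness as well as sufficient. The same quantity governs how many users a link must sample to approximate the optimal rates on average. It also bounds the overhead of each link in any network with nondecreasing concave utilities. We apply the theory to polyhedron, D-norm and ellipsoid uncertainty, and to backup-path reservation. Local computation is unrestricted throughout.

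## 1 Introduction

Distributed rate control rests on a simple mechanism. Each link announces a price, and each user chooses a rate from the prices and its own utility [2]. The mechanism works because a linear capacity constraint is a sum of terms, each involving one user. Primal and dual decomposition extend it to problems with a few coupling variables or constraints [3].

Robust optimization replaces the linear load by its maximum over an uncertainty set [4,5]. This preserves convexity, but the maximum couples all the users. Yang, Huang, Wu, Wang and Chiang [1] asked which uncertainty sets preserve decomposability, and how much communication robustness adds. They studied three families of sets and gave a cutting-plane algorithm whose overhead is the number of prices a link announces. Their bound on this number can be exponential, and they gave no lower bound. They also noted that distributiveness has no agreed definition. Their work leaves open whether a set with no useful decomposition could still have an efficient protocol of some other kind.

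We answer both questions for nonnegative row-wise uncertainty, when a link sends the same message to all its users. Up to factors polynomial in $\log n$ and $1/\epsilon$, in size and in accuracy, the following quantities coincide for weighted logarithmic utilities (Theorem 1):

- the bits needed to reach a nearly optimal allocation that is feasible in every scenario;
- the bits needed merely to approximate the optimal rates on average;
- the number of users that a link must sample to achieve that average approximation;
- the logarithm of the size of a separable decomposition of the dual function.

Thus any protocol, however interactive, can be converted into a decomposition. Any decomposition can in turn be converted into a protocol with exact robust feasibility. For nondecreasing concave utilities, these protocols compose over a network, and each link pays only for its own uncertainty set (Theorem 5).

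Our communication model is the coordination complexity of Cummings, Ligett, Radhakrishnan, Roth and Wu [6]. They proved an upper bound for separable convex programs with few coupling constraints, with approximate feasibility, and lower bounds for matchings. We obtain a converse that applies to each uncertainty set individually. The necessity of prices in other communication models is a classical theme [7,8]. The closest structural result we know is due to Fally and Ligon [9], who relate demand systems with exactly low-rank cross-price effects to price aggregators. Our theorem is approximate, counts bits, and needs no smoothness of the constraint. The idea that a function with few approximate gradients has a simple global structure appears in [10]. Our compression step adapts the boosting construction of [11], using the weighted entropy of [12]. Work on fast packing algorithms [13,14] minimizes the number of rounds for explicitly listed constraints, which we do not try to optimize.

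Section 2 develops the theory for one link and applies it to standard uncertainty sets. Section 3 treats networks and the multipath problem of [1]. Section 4 concludes.

## 2 General Framework

### 2.1 Optimization Model

A link of unit capacity serves $n$ users. Its coefficient vector lies in a compact set $\mathcal A\subset\mathbb R_+^n$, known to the link and the users. The worst-case load and the robust feasible set are

$$g(x)=\max_{a\in\mathcal A}\langle a,x\rangle,\qquad K=\{x\ge0: g(x)\le1\}.$$

We assume that every user has a positive coefficient in some scenario, and choose units so that $g(e_s)=1$ for each unit vector $e_s$. Then $K$ contains the unit simplex and lies in $[0,1]^n$.

Logarithms are natural. Products, logarithms and exponentials of vectors are taken coordinatewise. We write

$$|w|=\sum_s w_s,\qquad \Delta=\{w\ge0:|w|\le1\},\qquad \|z\|_w=\sum_s w_s|z_s|,\qquad \nu=1+\log n.$$

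Terms of zero weight are omitted from sums. All implied constants are absolute, and $\epsilon_0>0$ is a sufficiently small absolute constant.

User $s$ has utility $w_s\log x_s$, where $w_s$ is private. The optimal utility is

$$\Phi(w)=\max_{x\in K}\langle w,\log x\rangle. \tag{1}$$

This is the support function of $K$ in logarithmic coordinates, and we call it the *dual function*. It is convex and positively homogeneous, with $-\nu|w|\le\Phi(w)\le0$. Hence the *excess*

$$E(v,z)=\langle v,z\rangle-\Phi(v)$$

is positively homogeneous and superadditive in $v\ge0$.

Let $r(w)$ be the vector of optimal log-rates. It is unique on the support of $w$, and $\nabla\Phi(w)=r(w)$ when $w>0$. First-order optimality gives

$$\sum_s w_sx_se^{-r_s(w)}\le|w|\qquad(x\in K). \tag{2}$$

In particular, $\log(w_s/|w|)\le r_s(w)\le0$.

**Lemma 1**

(a) *If $|w|,|w'|\le2$ and $0<\gamma\le1/2$, then $|\Phi(w)-\Phi(w')|\le\log(n/\gamma)\|w-w'\|_1+4\gamma$.*

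(b) *If $w\in\Delta$, $x\in K$ and $\langle w,\log x\rangle\ge\Phi(w)-\epsilon$, then $\|\log x-r(w)\|_w\le3\sqrt\epsilon+\epsilon$.*

(c) *If $w\in\Delta$, $\xi\in[-1,1]^n$ and $0<\eta\le1/2$, then $0\le\Phi(w+\eta w\xi)-\Phi(w)-\eta\langle w\xi,r(w)\rangle\le\eta^2$.*

(d) *For nonzero $x\ge0$, $\log g(x)$ is the maximum of $E(v,\log x)$ over $v\ge0$ with $|v|=1$ and support in that of $x$.*

*Proof* (a) If $x\in K$, then $(1-\gamma)x+(\gamma/n)\mathbf 1\in K$. This replacement loses at most $4\gamma$ in utility and puts all log-rates in $[-\log(n/\gamma),0]$.

(b) Put $u=\log x-r(w)$. By (2), $\sum w_s(e^{u_s}-1-u_s)\le\epsilon$, so $\sum w_s(u_s)_+\le\sqrt{2\epsilon}$. Now use $\|u\|_w=2\sum w_s(u_s)_+-\langle w,u\rangle$.

(c) The lower bound follows by keeping the rates $e^{r(w)}$. For the upper bound, take $x\in K$, define $u$ as above, and put $t=\eta\xi$. We have

$$(1+t_s)u_s\le(1+t_s)\log(1+t_s)-t_s+e^{u_s}-1\le t_s^2+e^{u_s}-1.$$

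Sum with weights $w_s$ and apply (2).

(d) Since $x/g(x)\in K$, each such excess is at most $\log g(x)$. Conversely, let $a$ attain $g(x)$ and put $v=ax/g(x)$. For $y\in K$, Jensen's inequality gives $\langle v,\log(y/x)\rangle\le\log(\langle a,y\rangle/g(x))\le-\log g(x)$. ∎

By (d), knowing $\Phi$ within $\epsilon$ on $\Delta$ determines the robust constraint within a factor $e^{\epsilon}$.

We also use the antiblocker $K^\circ=\{p\ge0:\langle p,x\rangle\le1\ \forall x\in K\}$, which is the downward closure of the convex hull of $\mathcal A$. It is itself a normalized robust feasible set, with uncertainty set $K$. By (2) and Jensen's inequality, its optimal point for weights $w$ is $we^{-r(w)}/|w|$. This gives the entropy-splitting identity of [15]:

$$\Phi(w)+\Phi^\circ(w)=\sum_s w_s\log(w_s/|w|). \tag{3}$$

### 2.2 Measures of Distributiveness and Decomposability

Users may send anything to the link, and the link replies by broadcasting to all of them. Once the broadcasts are fixed, the final rate of a user depends only on its own weight. This motivates the following definition.

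**Definition 1** A *table* $\rho$ consists of Borel functions $\rho_s:(0,1]\to\mathbb R$. It assigns user $s$ the rate $e^{\rho_s(w_s)}$, or zero if $w_s=0$. Write $\rho(w)=(\rho_s(w_s))_s$.

- The table is *$\epsilon$-safe* for $w$ if these rates lie in $K$ and $\langle w,\rho(w)\rangle\ge\Phi(w)-\epsilon$.
- It is *$\epsilon$-accurate* for $w$ if $\|\rho(w)-r(w)\|_w\le\epsilon$.

Let $B_\epsilon$ be the least value of $\log|\mathcal M|$ over sets of tables $\mathcal M$ that contain an $\epsilon$-safe table for every $w\in\Delta$. Define $A_\epsilon$ in the same way with $\epsilon$-accurate tables.

A *sample* from $w$ equals $(s,w_s)$ with probability $w_s$, and is blank with probability $1-|w|$. Let $S_\epsilon$ be the least number of independent samples from which some rule selects an $\epsilon$-accurate table with probability at least $2/3$, for every $w\in\Delta$.

A deterministic protocol with any number of rounds gives one table per transcript. Thus $B_\epsilon$ measures the least possible broadcast length. A nominal constraint has $B_\epsilon=O(\log(1/\epsilon))$, since it suffices to announce $|w|$ rounded up to a multiple of $\epsilon$.

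**Definition 2** A *$\Lambda$-aggregate* is a separable function $h(w)=\sum_sh_s(w_s)$ with $|h_s(u)|\le\Lambda u$. A finite nonempty family $\mathcal H$ of $\Lambda$-aggregates is an *$(\epsilon,\Lambda)$-decomposition* if

$$|\Phi(w)-\Phi(w')|\le\epsilon+\max_{h\in\mathcal H}|h(w)-h(w')|\qquad(w,w'\in\Delta). \tag{4}$$

Let $D_\epsilon$ be the least value of $\log|\mathcal H|$ over $(\epsilon,\nu/\epsilon)$-decompositions.

Condition (4) says that $\Phi$ has a separable min–max formula. Indeed, it implies that $\Phi(w)$ is within $\epsilon$ of

$$\inf_{\theta\in\Delta}\ \max_{h\in\pm\mathcal H}\Big\{\Phi(\theta)-h(\theta)+\sum_sh_s(w_s)\Big\}. \tag{5}$$

Conversely, (4) holds whenever $\Phi$ is within $\epsilon/2$ of an expression built by infima and suprema from terms $\text{const}+h(w)$ with $h\in\mathcal H$. Primal and dual decomposition produce expressions of this kind, indexed by coupling variables and prices (see Proposition 1).

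**Theorem 1** *There is an absolute constant $C$ with the following property. For every uncertainty set as in Section 2.1, any $X,Y\in\{A,B,D,S\}$, and all $0<\epsilon\le\epsilon_0$ and $0<\delta\le(\epsilon/\nu)^C$,*

$$X_\epsilon\le(\nu/\delta)^C(1+Y_\delta). \tag{6}$$

*Proof* Write $X\preceq Y$ if (6) holds for some absolute $C$. This relation is transitive. Lemma 1(b) gives $A\preceq B$. Theorems 2, 3 and 4 below give $D\preceq A$, $B\preceq D$ and $S\preceq A\preceq S$. ∎

### 2.3 Decomposition Defined by a Protocol

A table describes the gradient of $\Phi$ at one point, and the table in use may change arbitrarily along a path. To integrate this information, we move the users at independent random times. The users in motion at any instant then form a representative sample for all tables at once.

**Theorem 2** *Let $\epsilon\le\epsilon_0$ and $\gamma=(\epsilon/\nu)^2$. Then $D_\epsilon\le(\nu/\epsilon)^{O(1)}(1+A_{\gamma^2})$.*

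*Proof* Let $\mathcal M$ attain $A_{\gamma^2}$, and put

$$L=\log(n/\gamma),\qquad \kappa=\frac{\gamma^4}{L^2(1+\log|\mathcal M|)}.$$

We use the tables only at points of $\Delta$ whose coordinates are all at least $\gamma/n$. At such points $r\in[-L,0]^n$, so we may clip the tables to $[-L,0]$. Consider the separable functions

$$H_\rho(u)=\sum_s\int_0^{u_s}\rho_s(y)\,dy,\qquad H_\sigma(u)=L\langle\sigma,u\rangle,$$

where $\rho\in\mathcal M$ and $\sigma\in\{0,\pm1\}^n$ has at most $1/\kappa$ nonzero entries. There are at most $|\mathcal M|+(2n+1)^{1/\kappa}$ of them.

Let $u,u'$ have coordinates at least $\gamma/n$ and sums at most $1/2$. Let $\Theta$ be the largest value of $|H(u)-H(u')|$ over these functions. We claim that

$$\Phi(u')-\Phi(u)\le3\Theta+O(\gamma L). \tag{7}$$

Call $s$ heavy if $u_s+u_s'>\kappa$. There are at most $1/\kappa$ heavy users. Obtain $u''$ from $u$ by giving them their values in $u'$. A suitable $H_\sigma$ shows that $L\|u-u''\|_1\le\Theta$. Consequently,

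$$|\Phi(u)-\Phi(u'')|\le\Theta,\qquad |H_\rho(u')-H_\rho(u'')|\le2\Theta\quad(\rho\in\mathcal M).$$

Choose independent uniform times $\tau_s\in[0,1]$. Define a path $y(t)$, $0\le t\le1+\gamma$, from $u''$ to $u'$ as follows: $\log y_s$ changes linearly during $[\tau_s,\tau_s+\gamma]$ and is constant otherwise. Then $y(t)\in\Delta$ and $|\dot y_s|\le(L/\gamma)y_s$. Some table is $\gamma^2$-accurate for $y(t)$, so for almost every $t$,

$$\frac d{dt}\Phi(y(t))\le\gamma L+\max_{\rho\in\mathcal M}Z_\rho(t),\qquad Z_\rho(t)=\sum_s\rho_s(y_s(t))\,\dot y_s(t). \tag{8}$$

Fix $t$. The terms of $Z_\rho(t)$ are independent. They vanish for heavy users and are otherwise bounded in absolute value by $(L^2/\gamma)(u_s+u_s')$. The squares of these bounds sum to at most $L^4\kappa/\gamma^2$. Hoeffding's lemma therefore gives

$$\mathbb E\max_\rho\big(Z_\rho(t)-\mathbb EZ_\rho(t)\big)\le\frac{L^2}{\gamma}\sqrt{2\kappa\log|\mathcal M|}\le2\gamma L.$$

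If $\gamma\le t\le1$, integration over $\tau_s\in[t-\gamma,t]$ shows that the $s$th term has mean $\int_{u_s''}^{u_s'}\rho_s$. Thus $\mathbb EZ_\rho(t)=H_\rho(u')-H_\rho(u'')\le2\Theta$. For the remaining times, of total length $2\gamma$, these integrals run over subintervals, so $\mathbb EZ_\rho(t)\le L$. Integrating (8) and taking expectations yields $\Phi(u')-\Phi(u'')\le2\Theta+O(\gamma L)$. This proves (7).

For $w\in\Delta$, put $u(w)=w/4+(\gamma/n)\mathbf 1$. Lemma 1(a) gives $\Phi(w)=4\Phi(u(w))+O(\gamma L)$. By (7) and symmetry, the functions $12[H(u(w))-H(u(0))]$ satisfy (4) with error $O(\gamma L)\le\epsilon$. They are $3L$-aggregates, and $3L\le\nu/\epsilon$. ∎

### 2.4 Distributed Algorithm Defined by a Decomposition

A decomposition approximates only the value of $\Phi$. Robust feasibility is more delicate, since a few users of negligible weight can violate the constraint. We use a cutting-plane method in logarithmic coordinates, in which a cut is a vector $v$ of positive excess. The next lemma conveys a cut with few bits. Its error is proportional to the size of the cut, which lets us treat ever smaller groups of users.

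Throughout this subsection, $\delta\le\epsilon_0$, $\Lambda\ge\nu/\delta$, $L=\log(n/\delta)\le\Lambda$, and $\mathcal H$ is a $(\delta,\Lambda)$-decomposition known to everyone.

**Lemma 2** *Suppose that user $s$ and the link know $c_s\ge0$ and $z_s\in[-\Lambda,\Lambda]$, and that everyone knows $m>0$. Suppose that the link holds $v$ with $0\le v\le c$ and $|v|\le m$. After a broadcast of $\Lambda^{O(1)}(1+\log|\mathcal H|)$ bits, each user can compute its coordinate of a vector $\bar v$ such that*

$$0\le\bar v\le c,\qquad|\bar v|\le2m,\qquad E(\bar v,z)\ge E(v,z)-22\delta m.$$

*Proof* By homogeneity, assume $m=1/2$. Put $\alpha=\delta/\Lambda$, and round the coordinates of $v$ down to multiples of $\alpha/n$, obtaining $v'$. Lemma 1(a) gives $E(v',z)\ge E(v,z)-6\delta$.

Let $\mathcal F$ consist of the functions $h(u)/\Lambda$ for $h\in\mathcal H$, the functions $\langle u,z\rangle/\Lambda$ and $|u|$, and all their negatives. These are 1-aggregates, and each user knows its own term in each. Put $\kappa=\alpha^2/(4\log(|\mathcal F|/\alpha))$.

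The link first announces the pairs $(s,v_s')$ with $v_s'>\kappa$, of which there are at most $1/\kappa$. For each other user, let $Y_s$ be the set of positive multiples of $\alpha/n$ not exceeding $\min(c_s,\kappa)$. This user keeps a subprobability vector $p_s$ on $Y_s$, initially with all entries $\alpha/n^2$. The missing probability is assigned to the value zero. Let $p_s^*$ represent the point mass at $v_s'$. With sums over these users and over $y\in Y_s$, define

$$f(p)=\sum_{s,y}p_s(y)f_s(y),\qquad P(p)=\sum_{s,y}y\Big[p_s^*(y)\log\frac{p_s^*(y)}{p_s(y)}-p_s^*(y)+p_s(y)\Big].$$

The potential $P$ is a Bregman divergence. It is nonnegative and initially at most $1+\log(n^2/\alpha)$.

While $G=\max_{f\in\mathcal F}[f(p^*)-f(p)]$ exceeds $\alpha$, the link announces a maximizing $f$. Each user multiplies $p_s(y)$ by $\exp(\eta f_s(y)/y)$, where $\eta=\alpha/4$. It then projects onto the subprobability vectors in this divergence. The projection is local and cannot increase $P$.

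Since $-|u|$ belongs to $\mathcal F$, we have $\sum_{s,y}y\,p_s(y)\le1+G$. Using $e^t\le1+t+t^2$ for $|t|\le1$, the change in $P$ is at most

$$-\eta G+\eta^2(1+G)\le-\eta G/2\le-\alpha^2/8.$$

The process therefore stops after $O(\alpha^{-2}\log(n/\alpha))$ announcements. This proves the bound on the number of bits.

Let $V$ have independent coordinates with laws $p_s$, except that $V_s=v_s'$ for the announced users. The users output $\bar v=\mathbb EV$, so $0\le\bar v\le c$. The stopping rule gives $|\mathbb Ef(V)-f(v')|\le\alpha$ for all $f\in\mathcal F$. In particular, $|\bar v|\le1$ and $\langle\bar v,z\rangle\ge\langle v',z\rangle-\delta$.

Each $f(V)$ has variance at most $\kappa$, and its centered terms are bounded by $2\kappa$. By Bernstein's inequality,

$$\Pr[f(V)>\mathbb Ef(V)+\alpha]\le e^{-\alpha^2/(4\kappa)}=\alpha/|\mathcal F|.$$

So with probability at least $1-\alpha$, we have $|f(V)-f(v')|\le2\alpha$ for all $f\in\mathcal F$. In that case $V\in\Delta$, and (4) gives $\Phi(V)\le\Phi(v')+3\delta$. In every case $\Phi(V)\le0\le\Phi(v')+\nu$. By convexity,

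$$\Phi(\bar v)\le\mathbb E\Phi(V)\le\Phi(v')+4\delta.$$

Altogether, $E(\bar v,z)\ge E(v,z)-11\delta$. ∎

We say that the link *conveys* $v$ when it applies Lemma 2. Put $\sigma=\sqrt\delta$ and $m_i=100\sigma2^{-i}$. Let $I=O(L)$ be the first index with $m_I\le\delta/(2n)$.

**Algorithm 1** *(Compressed cutting-plane method)*

1. Each user adds $\delta/n$ to its weight, reports the result $w_s$, and sets $z_s=0$. Define $F(z)=\langle w,z\rangle-\max_{0\le v\le2w}E(v,z)$.
2. While $F(z)<\Phi(w)-100\delta$, the link conveys a maximizing $v$, with $c=2w$ and $m=4$. Each user replaces $z_s$ by $z_s+\delta(1-\bar v_s/w_s)$, clipped to $[-L,0]$.
3. Set $c=w$. For $i=0,\dots,I-1$, the link finds $v$ maximizing $E(v,z-(i+1)\sigma\mathbf 1)$ over $0\le v\le c$. It conveys $v$, using this shifted $z$ and $m=m_i$. The users replace $c$ by $c-\bar v$.
4. User $s$ takes $x_s=\delta/n+(1-\delta)e^{z_s-(I+1)\sigma}$ if $c_s\ge w_s/2$, and $x_s=\delta/n$ otherwise.

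**Theorem 3** *For any initial weights in $\Delta$, Algorithm 1 broadcasts $\Lambda^{O(1)}(1+\log|\mathcal H|)$ bits. Its output lies in $K$ and has utility within $O(\sqrt\delta\log(n/\delta))$ of the optimum. In particular, $B\preceq D$.*

*Proof* After Step 1, $|w|\le2$ and $w_s\ge\delta/n$. The change of weights alters $\Phi$ and the utility of the output by $O(\delta L)$, so we may analyze the new weights.

*Step 2 terminates.* Let $z^*=\log((1-\delta)e^{r(w)}+(\delta/n)\mathbf 1)$. Then $z^*\in[-L,0]^n$, $e^{z^*}\in K$, and $\langle w,z^*\rangle\ge\Phi(w)-4\delta$. Since $\langle\bar v,z^*\rangle\le\Phi(\bar v)$, each iteration satisfies

$$\langle w-\bar v,z^*-z\rangle\ge\langle w,z^*\rangle-\langle w,z\rangle+E(\bar v,z)\ge\Phi(w)-F(z)-92\delta\ge8\delta.$$

Also $|1-\bar v_s/w_s|\le1$. Hence $\sum w_s(z_s-z_s^*)^2$ falls by at least $16\delta^2-2\delta^2$. It starts at no more than $2L^2$, so there are at most $L^2/\delta^2$ iterations.

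At termination, the choice $v=0$ in $F$ gives $\langle w,z\rangle\ge\Phi(w)-100\delta$. For $0\le v\le w$, the choice $w+v$ and superadditivity give $F(z)\le\Phi(w)-E(v,z)$. Therefore $E(v,z)\le100\delta$ for all such $v$.

*Step 3 removes the remaining excess.* Write $E_i(v)=E(v,z)-i\sigma|v|$. We claim that after $i$ iterations,

$$E_i(v)\le\sigma m_i\qquad(0\le v\le c). \tag{9}$$

We have just proved this for $i=0$. Assume it for $i$, and let $v$ be the vector chosen next. Since $E_{i+1}(v)\ge0$, we have $\sigma|v|\le E_i(v)\le\sigma m_i$. The shifted $z$ lies in $[-\Lambda,\Lambda]^n$ because $\delta$ is small, so Lemma 2 applies.

For $0\le v'\le c-\bar v$, superadditivity and the maximality of $v$ give

$$E_{i+1}(v')\le E_{i+1}(v'+\bar v)-E_{i+1}(\bar v)\le E_{i+1}(v)-E_{i+1}(\bar v)\le22\delta m_i\le\sigma m_{i+1}.$$

This proves (9).

*Feasibility.* Let $Q=\{s:c_s\ge w_s/2\}$ at the end. Every $v\ge0$ supported on $Q$ with $|v|=\delta/(2n)$ satisfies $v\le c$. Thus (9) gives $E(v,z)\le(I+1)\sigma|v|$. By homogeneity, this holds for all $v\ge0$ supported on $Q$. By Lemma 1(d), the vector equal to $e^{z_s-(I+1)\sigma}$ on $Q$ and zero elsewhere lies in $K$. The output is a convex combination of this vector and $\mathbf 1/n$, so it lies in $K$.

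*Utility.* The total removed from $c$ is at most $\sum_i2m_i\le4m_0$. The users outside $Q$ therefore have total weight at most $8m_0$. It follows that

$$\langle w,\log x\rangle\ge\langle w,z\rangle-2(I+1)\sigma-4\delta-8m_0L\ge\Phi(w)-O(L\sqrt\delta).\qquad∎$$

### 2.5 Protocols Based on Sampling

So far the link has known every weight. For average accuracy, a sample is essentially as good.

**Theorem 4** *$S\preceq A$ and $A\preceq S$.*

*Proof* Let $\delta$ be small and put $L=\log(n/\delta)$.

*First relation.* Let $\mathcal M$ attain $A_\delta$ and let $\mathcal H$ attain $D_\delta$. Clip the tables to $[-L,0]$. Since $r_s(w)\ge\log w_s$, this adds at most $\delta/n$ to the error of each user. The tables are therefore $2\delta$-accurate.

For each pair $\rho,\rho'\in\mathcal M$, define

$$\xi(w)=\operatorname{sign}(\rho(w)-\rho'(w)),\qquad T(w)=w+\sqrt\delta\,w\,\xi(w).$$

Consider all functions $h(w)$, $h(T(w)/2)$ and $\langle w\xi(w),\rho'(w)\rangle$, over these pairs and $h\in\mathcal H$. Each is a $(\nu/\delta)$-aggregate, and hence the mean of a function of one sample that is bounded by $\nu/\delta$. By Hoeffding's inequality, $O(\nu^2\delta^{-4}(1+A_\delta+D_\delta))$ samples estimate all of them within $\delta$, with probability at least $2/3$.

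The link picks any $w'\in\Delta$ whose exact values are within $\delta$ of the estimates. It announces a $2\delta$-accurate table $\rho'\in\mathcal M$ for $w'$. When the estimates succeed, such a $w'$ exists, and all the aggregates agree at $w$ and $w'$ within $2\delta$.

Let $\rho\in\mathcal M$ be $2\delta$-accurate for $w$, and take $\xi$ and $T$ for the pair $\rho,\rho'$. By (4), $|\Phi(w)-\Phi(w')|\le3\delta$ and $|\Phi(T(w))-\Phi(T(w'))|\le6\delta$. Lemma 1(c) then gives

$$|\langle w\xi(w),r(w)\rangle-\langle w'\xi(w'),r(w')\rangle|\le10\sqrt\delta.$$

Replace $r(w)$ by $\rho(w)$ and $r(w')$ by $\rho'(w')$. Then replace $w'$ by $w$ in the second term. Each replacement costs at most $2\delta$, so $\|\rho(w)-\rho'(w)\|_w=O(\sqrt\delta)$. Thus $\rho'$ is $O(\sqrt\delta)$-accurate for $w$. Together with Theorem 2, this proves $S\preceq A$.

*Second relation.* Let $\hat w_s$ be the least multiple of $\delta/n$ greater than $(1-\delta)w_s$. Then $\hat w\in\Delta$, $w\le2\hat w$, $\|w-\hat w\|_1\le2\delta$, and $r(\hat w)\in[-L,0]^n$. Lemma 1(a) gives $\langle w,r(\hat w)\rangle\ge\Phi(w)-O(\delta L)$.

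By Lemma 1(b), if $\rho$ is $\delta$-accurate for $\hat w$, then the table $w\mapsto\rho(\hat w)$ is $O(\sqrt{\delta L})$-accurate for $w$. Rounded vectors produce at most $(1+n^2/\delta)^{S_\delta}$ sample sequences of length $S_\delta$. The tables selected on these sequences include a $\delta$-accurate one for every $\hat w$. ∎

**Comment 1** The same rounding shows that randomization does not affect Theorem 1. There are at most $(n/\delta)^n$ rounded vectors. If a protocol succeeds on each with probability at least $1/2$, then some list of $O(nL)$ settings of all its coins serves all of them. Naming a setting costs $O(\log(nL))$ bits.

We also obtain a criterion that involves only the optimal value.

**Corollary 1** *Let $t_\epsilon$ be the least number of samples needed to estimate $\Phi(w)$ within $\epsilon$, with probability at least $2/3$, for every $w\in\Delta$. Then $t\preceq B$. Conversely, for an absolute $C$ and all $\epsilon\le\epsilon_0$ and $\delta\le(\epsilon/\nu)^C$,*

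$$B_\epsilon\le\big(\nu(1+t_\delta)/\delta\big)^C.$$

*Proof* Given a decomposition, estimate its aggregates as above and output $\Phi(w')$. This proves $t\preceq D\preceq B$.

Conversely, clip an estimator to $[-\nu,0]$ and take the median of repetitions. This gives a function $\Psi$ of $k=O((1+t_\delta)\log(\nu/\delta))$ samples whose mean is within $2\delta$ of $\Phi$. Let $\check w$ be $w$ rounded down to multiples of $\delta/n$.

Replace samples from $\check w$ by samples from $\check w'$ one at a time. The two means of $\Psi$ then differ by at most $\max_h|h(w)-h(w')|$, where

$$h(w)=k\sum_s\check w_s\big[\Psi(\dots,(s,\check w_s),\dots)-\Psi(\dots,\text{blank},\dots)\big].$$

Here $h$ ranges over the position of the displayed sample and the fixed values of the others. These are at most $k(1+n^2/\delta)^k$ functions, each a $k\nu$-aggregate. By Lemma 1(a), they satisfy (4) with error $O(\delta L)$. Apply Theorem 3 with this error and $\Lambda=k\nu/\delta$. ∎

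### 2.6 Polyhedron, D-norm and Ellipsoid Uncertainty Sets

By Theorem 1, a formula for the optimal value is enough to obtain a robustly feasible protocol. We give three such formulas.

**Proposition 1** *Let $\epsilon\le\epsilon_0$ and $k,R\ge1$.*

(a) *Suppose that on $[0,1]^n$,*
$$g(x)=\min_{\theta\in[0,1]^k}\max_{j\le k}\sum_s\varphi_{js}(x_s,\theta),$$
*where each $\varphi_{js}$ is continuous, convex in $x_s$, bounded in absolute value by $R$, and $R$-Lipschitz in $\theta$ for the maximum norm. Then $D_\epsilon=O(k\log(nkR/\epsilon))$.*

(b) *If $\mathcal A$ is a box intersected with $k$ arbitrary half-spaces, then $D_\epsilon=O(k\log(n/\epsilon))$.*

(c) *If $\mathcal A=\{\bar a+\hat a\xi:\xi\in\Xi\}$, where $\bar a,\hat a\ge0$ and $\Xi\subset\mathbb R_+^n$ is compact and permutation-invariant, then $D_\epsilon\le(\nu/\epsilon)^{O(1)}$.*

*Proof* Put $\gamma=(\epsilon/\nu)^2$ and $L=\log(n/\gamma)$. It suffices to obtain (4) with error $O(\gamma L)$ and $O(L)$-aggregates.

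(a) Dividing an infeasible $x$ by $g(x)$ loses at most $g(x)-1$ in utility. Hence $\Phi(w)$ is the maximum of $\langle w,\log x\rangle-(g(x)-1)_+$ over the cube. Requiring $x_s\ge\gamma/n$ loses at most $2\gamma$. By the minimax theorem, the restricted maximum equals

$$\max_\theta\min_{\lambda\ge0,\,|\lambda|\le1}\Big\{|\lambda|+\sum_s\max_{\gamma/n\le x_s\le1}\Big[w_s\log x_s-\sum_j\lambda_j\varphi_{js}(x_s,\theta)\Big]\Big\}.$$

The expression in braces is a constant plus an $L$-aggregate. Rounding $\theta$ and $\lambda$ down to a grid of mesh $\gamma/(nkR)$ changes it by $O(\gamma)$.

(b) Write the half-spaces as $Ga\le c$. We may take the box $\prod_s[a_s^-,a_s^+]$ inside $[0,1]^n$. The function $\max_{a\in\mathcal A}\sum w_s\log(a_s+\gamma/n)$ is within $\gamma$ of $\Phi^\circ(w)$. By duality, it equals

$$\inf_{\mu\ge0}\Big\{\langle\mu,c\rangle+\sum_s\max_{a_s^-\le a_s\le a_s^+}\big[w_s\log(a_s+\gamma/n)-q_sa_s\big]\Big\},\qquad q=G^T\mu.$$

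The derivative of the $s$th term in $w_s$ is the logarithm of $w_s/(q_s)_+$ after this ratio is clipped to $[a_s^-+\gamma/n,\,a_s^++\gamma/n]$.

Partition the multipliers by the hyperplanes $q_s=(1+\gamma)^i$, using powers that span $[\gamma/(2n),n/\gamma]$. These $O(nL/\gamma)$ hyperplanes in $\mathbb R^k$ create $(nL/\gamma)^{O(k)}$ sign patterns. Within one pattern, the derivatives differ by at most $\gamma$ when $w_s\ge\gamma/n$, and by $O(L)$ otherwise. So one aggregate per pattern decomposes $\Phi^\circ$ with error $O(\gamma L)$.

To pass to $\Phi$, use (3). Add the aggregates $\sum w_s\log\max(w_s,\gamma/n)$ and $(L+1)|w|$, and multiply all aggregates by three.

(c) We may scale $\Xi$ so that its largest coordinate is one, which gives $\bar a+\hat a=\mathbf 1$. Round each $\bar a_s$ and $\hat a_s$ up to a power of $1+\gamma$ that is at least $\gamma/n$. This changes $g$ by a factor $1+O(\gamma)$. The rounded pairs divide the users into $O(L^2/\gamma^2)$ classes, and permuting weights within classes changes $\Phi$ by $O(\gamma)$.

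Set weights below $\gamma/n$ to zero and round the others down to powers of $1+\gamma$. Let $W_{ij}(w)$ be the total rounded weight of class $i$ at level $j$. After a suitable permutation within classes, the $\ell_1$ distance between $w$ and $w'$ is at most $\sum_{ij}|W_{ij}(w)-W_{ij}(w')|+O(\gamma)$. By Lemma 1(a), the $2^{O(L^3/\gamma^3)}$ aggregates $L\sum_{ij}\pm W_{ij}$ suffice. ∎

**Comment 2** Part (a) is the classical setting, close to that of [6]. Part (b) needs no bound on the conditioning of the polyhedron. Part (c) covers the D-norm with any budget and the Euclidean ball of [1], since only upward deviations matter for nonnegative rates. It also covers symmetric sets with arbitrarily many facets.

## 3 Robust Rate Control in a Network

### 3.1 Robust Formulation

Consider $N$ users and $M$ links. Link $l$ has an uncertainty set $\mathcal A_l$ for the coefficients of its users, as in Section 2.1. We compute $D_\delta(\mathcal A_l)$ in that link's normalized units. A rate vector is feasible if it satisfies every robust constraint.

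User $s$ uses at least one link and has a private, nondecreasing, concave utility $f_s:(0,\infty)\to\mathbb R$. All nodes know $N$, $M$ and $\epsilon$, and each user knows the constraints of its own links. Let $u_s$ be the largest feasible rate of user $s$ when it is alone. Put

$$U(x)=\sum_sf_s(x_s),\qquad x^0=\epsilon u/N,\qquad \bar\nu=1+\log(NM),$$

and let $U^*$ be the optimal utility.

**Theorem 5** *For $\epsilon\le\epsilon_0$, there are $\delta=(\epsilon/\bar\nu)^{O(1)}$ and a deterministic protocol with $(\bar\nu/\epsilon)^{O(1)}$ rounds that has the following properties. In each round, every user sends one number to each of its links. Link $l$ broadcasts one floating-point number and*

$$(\bar\nu/\epsilon)^{O(1)}\big(1+D_\delta(\mathcal A_l)\big)$$

*bits. The output $x$ is feasible in every scenario, and*

$$U(x)-U(x^0)\ge(1-O(\epsilon))\big(U^*-U(x^0)\big). \tag{10}$$

The floating-point number is the rounded total bid, which plays the role of the nominal price. For nonnegative utilities, (10) gives a $1-O(\epsilon)$ approximation. For weighted logarithms, it gives a loss of $O(\epsilon\log(N/\epsilon))$ per unit weight. By Theorem 1, the dependence on $D$ is necessary, in the sense of (6), already for one link. The proof occupies the next subsection.

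### 3.2 Distributed Primal-dual Algorithm

Given bids $b\ge0$, an *$\eta$-quote* for a feasible set $K$ consists of rates $y\in K$ and prices $p\ge0$ such that

$$\langle p,x\rangle\le|b|\quad(x\in K),\qquad\sum_sb_s\log\frac{b_s}{p_sy_s}\le\eta|b|. \tag{11}$$

This definition does not depend on the units of the rates.

**Lemma 3** *For $\eta\le\epsilon_0$, a link can provide an $O(\eta)$-quote by broadcasting one floating-point number and $(\bar\nu/\eta)^{O(1)}(1+D_\delta)$ bits, where $\delta=(\eta/\bar\nu)^{O(1)}$.*

*Proof* Suppose that $\rho$ is $\gamma$-accurate for $K$ at $w\ne0$. Let $m$ be $|w|$ rounded up to a multiple of $\gamma$. Then $\log w_s-\log m-\rho_s(w_s)$ is a $2\gamma$-accurate table for $K^\circ$. Hence $A(K^\circ)\preceq A(K)$, and Theorem 1 gives $B(K^\circ)\preceq D(K)$.

Zero bids receive the zero quote. Otherwise, the link announces $W$, the value $|b|$ rounded up to a power of $1+\eta$. It then announces $\eta$-safe tables for $K$ and $K^\circ$ at $w=b/W$. These give $y\in K$ and $a\in K^\circ$. Put $p=Wa/(1+\eta)$. The first condition in (11) holds because $a\in K^\circ$. By (3), the sum in (11) is at most $W(3\eta+|w|\log|w|)\le6\eta|b|$. ∎

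We next make the objective linear. Put $\phi_s(y)=f_s(x_s^0+y)-f_s(x_s^0)$. Interpolate $\phi_s$ linearly at $0$ and at the points $x_s^0(1+\epsilon)^i$, $i\ge0$, up to the first one that is at least $u_s$.

Treat each segment of positive slope as a *flow* $j$ of user $s$. Its reward per unit is the slope $c_j$. It uses the links of $s$, together with a private link whose capacity is the length of the segment. The number of flows is at most a commonly known $J=O(N\epsilon^{-1}\log(N/\epsilon))$.

Let $V$ be the largest total reward of a feasible flow vector. At any point of $[x_s^0,u_s]$, the interpolant is at least $\phi_s/(1+\epsilon)$. A rate below $x_s^0$ contributes at most zero to $U-U(x^0)$. Therefore

$$V\ge\big(U^*-U(x^0)\big)/(1+\epsilon). \tag{12}$$

Quotes extend to flows without further communication. A user submits the sum of its flows' bids, divides its quoted rate in proportion to those bids, and gives each flow the same price. On a private link, it quotes the capacity at the price bid/capacity.

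**Lemma 4** *Given positive flow bids $w$, the network computes an $O(\eta)$-quote $(x,q)$ for its whole feasible set of flows in $O(\eta^{-2}\log^2(J/\eta)\log(M+1))$ rounds of link quotes.*

*Proof* Let $u_{lj}$ be the largest rate of flow $j$ alone on link $l$, and put $u_j=\min_lu_{lj}$. Replace every quoted rate $y_{lj}$ by $(1-\eta)y_{lj}+\eta u_{lj}/J$. The result is still an $O(\eta)$-quote.

Flow $j$ bids only on links with $\eta u_{lj}/J<u_j$, since the others always offer it at least $u_j$. On the links where it bids, $\log y_{lj}$ lies in a common interval of length $2\log(J/\eta)$.

In each round, flow $j$ bids $b_{lj}=w_j\beta_{lj}$. It chooses the probability vector $(\beta_{lj})_l$ by the Hedge algorithm [16], with losses $\log y_{lj}$. With $k$ actions and losses in an interval of length $R$, Hedge has average regret $O(R\sqrt{\log(k)/T})$ after $T$ rounds. Denote time averages by bars. After the stated number of rounds,

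$$\log x_j:=\min_l\overline{\log y_{lj}}\ \ge\ \overline{\textstyle\sum_l\beta_{lj}\log y_{lj}}-\eta,$$

where $l$ ranges over the links on which $j$ bids. These include a link attaining $u_j$, so $x_j\le u_j$. It follows that $x_j\le\overline{y_{lj}}$ on every link of $j$, and hence $x$ is feasible.

Put $q_j=\overline{\sum_lp_{lj}}$. Summing the price inequalities of the links gives $\langle q,x'\rangle\le|w|$ for every feasible $x'$. By Jensen's inequality, $\log q_j\ge\overline{\sum_l\beta_{lj}\log(p_{lj}/\beta_{lj})}$. Therefore

$$\sum_jw_j\log\frac{w_j}{q_jx_j}\le\eta|w|+\overline{\sum_{l,j}b_{lj}\log\frac{b_{lj}}{p_{lj}y_{lj}}}\le O(\eta)|w|.\qquad∎$$

**Algorithm 2** *(Robust rate control by quotes)*

1. Let $\eta$ be a sufficiently small constant times $\epsilon^2$. Set $T=\lceil\epsilon^{-2}\log(2J^2/\epsilon)\rceil$ and $w_j^1=c_ju_j/J$.
2. For $t=1,\dots,T$, obtain a network quote $(x^t,q^t)$ for $w^t$ from Lemma 4. Set $\omega_j^t=\min(c_j/q_j^t,2)$ and $w_j^{t+1}=w_j^t(1-\epsilon+\epsilon\omega_j^t)$.
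3. Let $\bar x$ be the average of the vectors $x^t$. User $s$ outputs $x_s^0+(1-\epsilon)\sum_j\bar x_j$, where the sum is over its flows.

*Proof of Theorem 5* Lemmas 3 and 4 give the communication bounds. The output is a convex combination of $u/N$ and another feasible vector, so it is feasible. By concavity, its utility exceeds $U(x^0)$ by at least $(1-\epsilon)\langle c,\bar x\rangle$. In view of (12), it remains to prove $\langle c,\bar x\rangle\ge(1-O(\epsilon))V$.

Pinsker's inequality and (11) give $\sum_j|w_j^t-q_j^tx_j^t|\le\epsilon|w^t|/2$. Hence $\langle w^t,\omega^t\rangle\le\langle c,x^t\rangle+\epsilon|w^t|$, and

$$|w^{t+1}|\le(1-\epsilon(1-\epsilon))|w^t|+\epsilon\langle c,x^t\rangle.$$

Since $|w^1|\le V$, induction gives $|w^t|\le2V$. Summing over $t$ gives

$$(1-\epsilon)\overline{|w|}\le\langle c,\bar x\rangle+\epsilon V. \tag{13}$$

Flows with $c_ju_j<\epsilon V/J$ contribute at most $\epsilon V$ to an optimal solution. Every other flow has $w_j^{T+1}/w_j^1\le2J^2/\epsilon$. Since $\omega_j^t\ge2-q_j^t/c_j$, such a flow satisfies

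$$\log(2J^2/\epsilon)\ge\sum_t\log\big(1+\epsilon(\omega_j^t-1)\big)\ge T\big[\epsilon(1-\bar q_j/c_j)-\epsilon^2\big].$$

Thus $\bar q_j\ge(1-2\epsilon)c_j$. Applying the price inequality to an optimal flow vector gives $\overline{|w|}\ge(1-2\epsilon)(1-\epsilon)V$. Combining this with (13) completes the proof. ∎

**Comment 3** Suppose that a link may instead send each user an individual number. It can then send the exact optimal rates $y$ for the bids $b$, and the users take $p=b/y$. Algorithm 2 then needs one reply per user, link and round for every uncertainty set. The overhead characterized here is therefore specific to common messages, such as prices.

### 3.3 Robustness-Distributiveness Tradeoff

In the multipath problem of [1], a link carries $k$ backup paths. Path $t$ is the backup of a set $\mathcal E_t$ of users and is protected against $\Gamma_t$ of their failures, where $1\le\Gamma_t\le|\mathcal E_t|$. The worst-case load is

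$$g(x)=\sum_s\bar a_sx_s+\sum_{t=1}^k\ \max_{F\subseteq\mathcal E_t,\ |F|=\Gamma_t}\ \sum_{s\in F}b_{ts}x_s, \tag{14}$$

with nonnegative coefficients and $b_{ts}=0$ for $s\notin\mathcal E_t$. The bound in [1] on the number of prices is $\prod_t\binom{|\mathcal E_t|}{\Gamma_t}$. The worst-case overhead is in fact nearly linear in $k$, with an upper bound that does not depend on the protection levels.

**Theorem 6** *For (14) and $\epsilon\le\epsilon_0$, we have $B_\epsilon\le(\nu/\epsilon)^{O(1)}k\log(k+1)$. For a sufficiently small constant $\epsilon$, some instances with $n=2k$ have $B_\epsilon=\Omega(k)$. The same lower bound holds for a box cut by $k$ half-spaces, and for a correlated ellipsoidal load on $2k$ users.*

*Proof* The dualization of [5] gives, on the unit cube,

$$g(x)=\min_{\theta\in[0,1]^k}\sum_s\Big[\bar a_sx_s+\sum_t\big(\Gamma_t\theta_t/n+(b_{ts}x_s-\theta_t)_+\big)\Big].$$

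Proposition 1(a), with $R=2k+1$, and Theorem 1 give the upper bound.

For the lower bounds, arrange the users in $k$ pairs and consider

$$g_1(x)=\sum_t\max(x_{t1},x_{t2}),\qquad g_2(x)=\Big(\sum_t(x_{t1}+x_{t2})^2\Big)^{1/2}.$$

The first has the form (14). It is also the load of the polyhedron $\{a\in[0,1]^n:a_{t1}+a_{t2}\le1\ \forall t\}$. The second is ellipsoidal.

Let $w_{t1}=1/(4k)$ and $w_{t2}\in\{1/(4k),3/(4k)\}$, with exactly $\lfloor k/2\rfloor$ pairs taking the larger value. There are at least $2^k/(k+1)$ such patterns, all with the same $|w|$. Put $W_t=w_{t1}+w_{t2}$. The optimal rate of user $(t,1)$ is $W_t/|w|$ for $g_1$, and $w_{t1}/\sqrt{W_t|w|}$ for $g_2$. In both cases its two possible log-rates differ by at least $(\log2)/2$.

The weight of this user is fixed. Rounding a table to the nearer of the two log-rates therefore gives one guess of the entire pattern. Each wrong entry contributes at least $(\log2)/(16k)$ to the error. So a table is $1/500$-accurate only for patterns within Hamming distance $k/20$ of its guess, and there are at most $2^{0.3k}$ of these. Hence $A_{1/500}=\Omega(k)$, and Lemma 1(b) transfers the bound to $B$. ∎

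**Comment 4** The Euclidean ball and the load $g_2$ both give second-order cone constraints. At a small fixed accuracy, the first has polylogarithmic overhead and the second has overhead $\Omega(n)$. Computational tractability of a robust counterpart thus does not imply distributiveness.

## 4 Conclusions

For nonnegative row-wise uncertainty, the broadcast overhead of robustness is determined by the decomposition size of the dual function, up to factors polynomial in $\log n$ and $1/\epsilon$ in size and accuracy. Within those factors, exact robust feasibility costs no more than average accuracy, and average accuracy needs only a sample of the users. In a network, each link pays only for its own uncertainty set.

We have not optimized the exponents, and we place no bound on the work needed to find or use a decomposition. The sampling protocol guarantees only average accuracy, while our exactly feasible protocol reads every user's bid. Exact feasibility from a sample, and coefficients of both signs, remain open.

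## References

1. K. Yang, J. Huang, Y. Wu, X. Wang, and M. Chiang, "Distributed robust optimization (DRO), Part I: Framework and example," *Optimization and Engineering*, vol. 15, 2014.
2. F. Kelly, A. Maulloo, and D. Tan, "Rate control for communication networks: shadow prices, proportional fairness and stability," *Journal of the Operational Research Society*, vol. 49, 1998.
3. D. Palomar and M. Chiang, "A tutorial on decomposition methods for network utility maximization," *IEEE Journal on Selected Areas in Communications*, vol. 24, 2006.
4. A. Ben-Tal and A. Nemirovski, "Robust solutions of uncertain linear programs," *Operations Research Letters*, vol. 25, 1999.
5. D. Bertsimas and M. Sim, "The price of robustness," *Operations Research*, vol. 52, 2004.
6. R. Cummings, K. Ligett, J. Radhakrishnan, A. Roth, and Z. S. Wu, "Coordination complexity: Small information coordinating large populations," *Proc. ITCS*, 2016. arXiv:1508.03735.
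7. K. Mount and S. Reiter, "The informational size of message spaces," *Journal of Economic Theory*, vol. 8, 1974.
8. N. Nisan and I. Segal, "The communication requirements of efficient allocations and supporting prices," *Journal of Economic Theory*, vol. 129, 2006.
9. T. Fally and E. Ligon, "Consumer demand with price aggregators and low-rank cross-price effects," working paper, UC Berkeley, 2025.
10. S. Chatterjee and A. Dembo, "Nonlinear large deviations," *Advances in Mathematics*, vol. 299, 2016.
11. L. Trevisan, M. Tulsiani, and S. Vadhan, "Regularity, boosting, and efficiently simulating every high-entropy distribution," *Proc. IEEE Conference on Computational Complexity*, 2009.
12. S. Bubeck, N. Devanur, Z. Huang, and R. Niazadeh, "Online auctions and multi-scale online learning," *Proc. ACM EC*, 2017.
13. F. Criado, D. Martínez-Rubio, and S. Pokutta, "Fast algorithms for packing proportional fairness and its dual," arXiv:2109.03678, 2021.
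14. J. Diakonikolas and G. Kornowski, "Nearly-tight oracle complexity of packing and covering linear programs," arXiv:2611.30805, 2026.
15. I. Csiszár, J. Körner, L. Lovász, K. Marton, and G. Simonyi, "Entropy splitting for antiblocking corners and perfect graphs," *Combinatorica*, vol. 10, 1990.
16. Y. Freund and R. Schapire, "A decision-theoretic generalization of on-line learning and an application to boosting," *Journal of Computer and System Sciences*, vol. 55, 1997.
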